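# A Quasi-Polynomial Approximation Scheme for the Reliability Exponent of Planar Connectivity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vertex connectivity game, a coalition of servers wins if it connects a given set of primary vertices. We study the probability $R$ that the servers surviving independent failures form a winning coalition. This is the multi-terminal reliability of the network. Even in planar networks, it is NP-hard to approximate $R$ within any polynomial factor.

We show that in planar networks its exponent can be approximated to any accuracy. If the network has $n$ vertices, each surviving with probability at least $p_{\min}$, a randomized algorithm returns a number between $(1-\epsilon)R^{1+\epsilon}$ and $R$ in time $\exp((\epsilon^{-1}\log(n/p_{\min}))^{O(1)})$. The number and placement of the primary vertices and the vertex degrees are unrestricted. In planar games, the same guarantee follows for the Banzhaf index of a veto agent, and for the largest Banzhaf index when at most half of the coalitions win. The main ingredient is a separator theorem for planar site percolation that makes no assumption about whether the percolation is subcritical, critical or supercritical.

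## 1. Introduction

Cooperative games are a natural model for networks whose parts have different owners. Bachrach, Porat and Rosenschein (2013) introduced the vertex *Connectivity Game* (CG), in which each agent owns a server and a coalition wins by connecting the *primary* servers. They observed that the game also describes reliability: if servers fail at random, the network works exactly when the survivors win. They proved that power indices in CGs are #P-hard to compute, gave an algorithm for trees, and asked about other restricted domains.

Their hardness proof computes the Banzhaf index of a veto agent, which is twice the probability that a uniformly random coalition wins. We study this probability, and its analogue for other failure rates, in planar networks.

### 1.1 Key Questions and Results

Sampling estimates the winning probability $R$ when it is large. With many primary servers, however, $R$ can be exponentially small, and sampling then returns zero. Can we still tell how small it is?

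A relative approximation of $R$ is NP-hard even in planar graphs. In general graphs, even the *exponent* $\ln(1/R)$ is NP-hard to approximate within some constant factor (Proposition 1). Our main result concerns the exponent in planar graphs.

**Theorem 1.** *There is a randomized algorithm that receives $\epsilon\in(0,1)$ and a planar CG on $n$ vertices, which survive independently with probabilities at least $p_{\min}>0$. With probability at least $0.9$ it returns $\hat R$ such that*
$$(1-\epsilon)R^{1+\epsilon}\le \hat R\le R .$$
*Its running time is $\exp((\epsilon^{-1}\log(n/p_{\min}))^{O(1)})$ times a polynomial in the input length.*

For fixed $\epsilon$ and $p_{\min}\ge n^{-O(1)}$, the time is quasi-polynomial. Link failures are covered by subdividing the links.

Planar approximation schemes for Steiner trees cut the graph along paths that are cheap to buy. Here $\ln(1/R)$ may be far smaller than the cost of forcing any separating path to survive, since connections can use exponentially many routes. A route may also cross a separator many times. We therefore separate the network by a *buffer*: a set that carries little of the exponent and is crossed by few surviving components. We draw the buffer along interfaces between surviving and failed vertices in a sample, and prove that it also works for the distribution conditioned on winning.

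Section 2 gives definitions and standard tools. Section 3 proves the results, with the separator theorem in Section 3.4. Section 4 discusses related work, and Section 5 concludes.

## 2. Preliminaries

In a simple game every coalition wins or loses. An agent is *critical* in a winning coalition that loses without it, and is a *veto agent* if it belongs to every winning coalition. Its *Banzhaf index* $\beta_i$ is the fraction of the coalitions containing it in which it is critical.

We use three standard tools. Below, $P$ is a product measure on the subsets of a finite set, $D(\nu\|P)$ is relative entropy, and a subscript $U$ denotes the marginal on $U$.

**Harris's inequality** (Harris, 1960). Increasing functions are nonnegatively correlated under $P$, and so are decreasing functions.

**The Gibbs principle.** For every distribution $\nu$ and function $g$ with values in $(-\infty,\infty]$,
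$$-\ln E_P\,e^{-g}\le D(\nu\|P)+E_\nu\, g,$$
with equality for $\nu\propto e^{-g}P$. Also, conditioning on a random variable with $k$ values raises relative entropy by at most $\ln k$ on average.

**Planar separators** (Lipton & Tarjan, 1979). A vertex-weighted planar graph on $N$ vertices has $O(\sqrt N)$ vertices that separate it into two nonadjacent sides, each with at most $2/3$ of the weight. Given a rooted spanning tree, two root paths also form such a separator. By repetition, if the total weight is at most 2, then deleting $O(B)$ root paths leaves components of weight at most $1/B$.

### 2.1 Connectivity Games with Failures

**Definition 1.** *A CG is given by a graph $G=(V,E)$ whose vertices are partitioned into primary, backbone and standard vertices. The agents are the standard vertices. A coalition wins if, together with the primary and backbone vertices, it connects all primary vertices.*

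Each vertex $v$ is independently *live* with probability $p_v$, and otherwise *dead*. Primary and backbone vertices have $p_v=1$. A *configuration* $\omega$ is the set of live vertices, and $P$ is its distribution. A *cluster* of $\omega$ is a component of $G[\omega]$. We write $u\leftrightarrow v$ if $u$ and $v$ lie in one cluster.

**Definition 2.** *The reliability $R$ is the probability that all primary vertices lie in one cluster.*

We may assume that $G$ is connected, and we fix a primary vertex $r$. Let $\ell$ be the least integer exceeding $\ln n$, $\ln(1/p_{\min})$, $1/\epsilon$ and a sufficiently large absolute constant. Put
$$\tau=\ell^2,\qquad \kappa=\ell^4,\qquad \eta=e^{-3\ell}.$$
Constants in $O(\cdot)$ are absolute. We do not optimize powers of $\ell$.

## 3. Approximating the Reliability Exponent

We first explain the form of Theorem 1. We then develop the probabilistic tools, show how to split the game along a buffer, and construct the buffers.

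### 3.1 Limits on Approximation

**Proposition 1.** *Let every agent survive with probability $1/2$. For each $\gamma>0$, approximating $R$ within a factor $2^{n^{1-\gamma}}$ is NP-hard in planar CGs. In general CGs, approximating $\ln(1/R)$ within some constant factor greater than 1 is NP-hard.*

*Proof.* Take an unweighted Steiner tree instance with $m$ edges and optimum $k$. Make its terminals primary and its other vertices backbone. Subdivide each edge by $t$ standard vertices. Then $2^{-tk}\le R\le 2^{m-tk}$. Let $t$ be a sufficiently large power of $m$. The claims follow because Steiner tree is strongly NP-hard in planar graphs (Garey & Johnson, 1977) and APX-hard in general unweighted graphs (Bern & Plassmann, 1989). □

### 3.2 Exploring a Configuration in Rounds

Consider events $E_K$, indexed by vertex sets, such that $E_K$ does not depend on the states in $K$, and $E_K\subseteq E_{K'}$ whenever $K\subseteq K'$. A *round* starts with the set $K$ of vertices examined so far. It adaptively examines further vertices and ends at a point where $E_K$ is determined.

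**Lemma 1.** *Suppose that $P(E_K)\ge2^{-b}$ for the initial set $K$, where $b$ is an integer. Let $J$ be the number of rounds until the examined set $K$ satisfies $P(E_K)=1$. Then $E\,(4/3)^J\le2^b$.*

*Proof.* Write $q(K)=P(E_K)$. Consider a round starting at $K$ with $q(K)<1$, and put $\theta=\min(1,2q(K))$. Interrupt it just before the first query that would give the examined set a $q$-value of at least $\theta$.

Let $K'$ be the examined set at the interruption, or at the end of the round if there is none. Since $E_K\subseteq E_{K'}$, the conditional probability of $E_K$ at that time is at most $q(K')<\theta\le1$. If there was no interruption, $E_K$ is determined, so this probability is zero. Hence $q(K)\le\theta\Pr[\text{interruption}]$.

Thus, whatever the past, each round doubles $q$ or raises it to 1 with probability at least $1/2$. So $J$ is dominated by the number $J'$ of fair coin tosses needed for $b$ heads, and $E\,(4/3)^{J'}=2^b$. □

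**Lemma 2.** *Call some connected subsets of a vertex set $U$ bad. Let $N$ count the clusters of $\omega\cap U$ that contain a bad set. If $P(N=0)\ge2^{-b}$ for an integer $b$, then every distribution $\nu$ satisfies*
$$E_\nu N\le4\big(D(\nu_U\|P_U)+b\big).$$

*Proof.* Let $E_K$ be the event that no bad set disjoint from $K$ is entirely live. In a round, examine the remaining clusters of $\omega\cap U$ one by one, with their dead neighbors, until one contains a bad set or $U$ is exhausted. Each round finds at most one counted cluster, and none remains once $P(E_K)=1$. Lemma 1 gives $E_P(4/3)^N\le2^b$. Apply the Gibbs principle to $g=-N\ln(4/3)$. □

Sample one configuration $\omega_0$. Give an edge length 0 if both its ends are live in $\omega_0$, and length 1 otherwise. Let $d$ be the resulting distance.

**Lemma 3.** *With probability at least $0.99$ over $\omega_0$:*

1. *$P(u\leftrightarrow v)\ge e^{-3\ell(d(u,v)+1)}$ for all $u,v$.*
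2. *With probability at least $0.99$, all clusters of a fresh configuration have $d$-diameter at most $\tau$.*

*Proof.* Call a pair $u,v$ *likely* if $P(u\leftrightarrow v)\ge\eta$. A configuration connects only likely pairs, except with probability $n^2\eta$. A path of length $j$ consists of $j+1$ stretches, each a single vertex or a path live in $\omega_0$. Harris's inequality gives part 1.

For part 2, it suffices to show that all likely pairs have distance at most $\tau$. Let $E_K$ be the event that some $u$–$v$ path is live outside $K$. Start from $K=\{u\}$. In each round, examine the neighbors of $K$, and then repeatedly the neighbors of newly found live vertices. This determines $E_K$ and increases the largest distance from $u$ by at most 2. So $d(u,v)\le2(J+1)$.

By Lemma 1, $\Pr[J>\tau/4]\le2^{5\ell}(3/4)^{\tau/4}$. A union bound over pairs completes the proof. □

From now on we fix such an $\omega_0$. Put $\rho(v)=d(r,v)$. The *width* of a vertex set is the difference between its largest and smallest values of $\rho$.

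### 3.3 Subgames and Splits

The recursion needs a problem in which some connections can be bought.

**Definition 3.** *A subgame $I=(A,X,\mathcal Q,\sim)$ consists of sets $X\subseteq A\subseteq V$, a list $\mathcal Q$ of subsets of $V$ called ports, and an equivalence relation $\sim$ on $\mathcal Q$.*

Regard each port $Q$ as an additional node. A *link* is an additional edge joining $Q$ to a live vertex $v\in Q$. Let $m_I(\omega)$ be the least number of links which, together with $G[\omega]$, connect every vertex of $X$ to some port and connect equivalent ports. It is $\infty$ if this is impossible, and it is decreasing in $\omega$. Define
$$F(I)=-\ln E\,e^{-\kappa m_I(\omega\cap A)},\qquad F^\circ(I)=-\ln E\,e^{-\kappa m_I(\omega)}\le F(I).$$
The *initial subgame* has $A=V$, has the primary vertices as $X$, and has the single port $\{r\}$. For it, $F=F^\circ=\kappa+\ln(1/R)$.

A *price* of a port $Q$ is any upper bound on
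$$\ln\Big(1+\sum_{\emptyset\ne S\subseteq Q}\frac{e^{-\kappa|S|}}{P(S\text{ lies in one cluster})}\Big).$$
We use two kinds of ports. A singleton has price 1. The *zone* of a path of $d$-length at most $w$ consists of the vertices within distance $2\tau+1$ of that path, and has price $3\ell w+1$.

To verify the latter, order $S$ by nearest points on the path. Lemma 3 and Harris's inequality bound the denominator below by $\exp(-3\ell(w+(4\tau+3)|S|))$. Now use $\kappa\ge3\ell(4\tau+3)+\ln n$.

**Definition 4.** *A split of $I$ consists of a list $\mathcal N$ of new ports and subgames $I_i=(A_i,X_i,\mathcal Q\cup\mathcal N,\sim_i)$ with $\bigcup_iX_i=X$. The equivalence relation generated by the $\sim_i$ must contain $\sim$, and each of its classes must contain an old port. The price $\pi$ of the split is the sum of the prices of its new ports.*

**Lemma 4.** *Every split satisfies $F^\circ(I)\le\pi+\sum_iF^\circ(I_i)$.*

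*Proof.* The union of feasible link sets for the $I_i$ connects every vertex of $X$ to an old port and realizes $\sim$. For a fixed set $L$ of potential links to new ports, let $m_L(\omega)$ be the least number of links to old ports that achieve this together with $L$. Set it to $\infty$ if a vertex used by $L$ is dead. By Harris's inequality,
$$e^{-\sum_iF^\circ(I_i)}\le E\prod_ie^{-\kappa m_{I_i}}\le\sum_Le^{-\kappa|L|}\,E\,e^{-\kappa m_L}.$$
Let $C_L$ be the event that, for each new port, the vertices linked to it by $L$ lie in one cluster. On $C_L$ we have $m_I\le m_L$. Harris's inequality therefore gives $P(C_L)\,E\,e^{-\kappa m_L}\le e^{-F^\circ(I)}$. It also gives $\sum_Le^{-\kappa|L|}/P(C_L)\le e^\pi$. □

For an approximate converse, we distribute $F=F(I)<\infty$ among the vertices. Let $\nu\propto e^{-\kappa m_I}P_A$, and fix an optimal link set for each configuration in its support. Order $A$ arbitrarily, and define the *mass* of $v$ by
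$$\lambda(v)=E_\nu\, D\big(\nu(\text{state of }v\mid\text{earlier states})\,\big\|\,P_{\{v\}}\big)+\kappa\,E_\nu[\text{number of links at }v].$$
The Gibbs principle and the chain rule give $\lambda(A)=F$. By the chain rule and convexity, every $U\subseteq A$ satisfies
$$D(\nu_U\|P_U)+\kappa\,E_\nu[\text{number of links at vertices of }U]\le\lambda(U).\tag{1}$$

By Harris's inequality, increasing events are at least as probable under $\nu$ as under $P_A$. Likewise, $v$ has conditional probability at least $p_v$ of being live, so
$$\lambda(v)\le\ell+\kappa|\mathcal Q|.\tag{2}$$
We also use the *weight* $\mu(v)=\lambda(v)/F+1/|A|$, omitting the first term if $F=0$.

**Definition 5.** *A buffered partition is a partition $V_1,\dots,V_c$ of $A$, with $c\le7$, and a buffer $Y\subseteq A$ containing an end of every edge between different parts. A piece of $\omega\subseteq A$ with index $i$ is a cluster of $\omega\cap(V_i\cup Y)$ that meets $V_i$. It is loose if it is not a cluster of $\omega$.*

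Given a list $\mathcal W$ of zones, let $N$ count the loose pieces, and let $N_0$ count those that meet no zone.

**Lemma 5.** *Suppose that $I$ has at most $\ell^{51}$ ports and $|\mathcal W|+E_\nu N_0=O(\ell^{45})$. There is a split with $A_i=V_i\cup Y$ and $X_i=X\cap V_i$ such that*
$$\sum_iF(I_i)\le(1+2\ell^{-3})\big(F+7\lambda(Y)+8\kappa E_\nu N+\ell^{53}\big).$$
*It has at most $\ell^{49}$ new ports, which are singletons and distinct members of $\mathcal W$.*

*Proof.* We first construct a split from each $\omega$ in the support of $\nu$. Consider only clusters that carry a link, and the pieces inside them. Each edge of such a cluster lies in a piece, so the pieces of a cluster have a connected intersection graph.

Call a cluster *broken* if it contains a loose piece. A piece that is not loose equals its cluster. Hence broken clusters contain at most $8N$ pieces, of which at most $8N_0$ meet no zone.

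Give each piece the old links at its vertices. Link each piece of a broken cluster to one zone that it meets, if there is one. Then, while two intersecting pieces of a broken cluster are not joined through new ports and pieces, add a singleton port at a common vertex and link both to it. This adds at most $|\mathcal W|+8N_0$ singletons. Discard the unused zones.

Let $\sim_i$ be the connectivity relation among ports produced by the pieces with index $i$. All pieces of a broken cluster are now joined, so this is a split. The links given to pieces with index $i$ are feasible for $I_i$ in $\omega\cap A_i$.

Let $\xi$ record this split, or a failure symbol if it has more than $\ell^{49}$ new ports. By Markov's inequality, failure has probability at most $\ell^{-3}$. The variable $\xi$ takes at most $\exp(\ell^{52})$ values.

For each successful value, apply the Gibbs principle to each $I_i$, using the distribution of $\omega\cap A_i$ conditioned on $\xi$. Averaging and using (1), we obtain
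$$E_\nu\Big[\mathbf 1_{\text{success}}\sum_iF(I_i)\Big]\le\sum_i\lambda(A_i)+7\ell^{52}+\kappa\,E_\nu\big[8N+2|\mathcal W|+16N_0\big].$$
Since $\sum_i\lambda(A_i)\le F+7\lambda(Y)$, some successful value satisfies the stated bound. □

### 3.4 Finding Buffers

We first reduce the width, so that zones become cheap. We then separate a subgame of small width using buffers whose loose pieces all meet zones.

#### 3.4.1 Reducing the Width

**Lemma 6.** *Suppose that $I$ has at most $\ell^{51}$ ports and $\ell^{95}<F<\infty$. There is a split into $I_1,I_2,I_3$, with at most $\ell^{49}$ new ports, such that*
$$\pi+\sum_iF(I_i)\le(1+O(\ell^{-3}))F,\qquad |A_1|,|A_3|\le0.8|A|,\qquad \operatorname{width}(A_2)=O(F/\ell^{43}).$$
*It belongs to a list of splits computable in time $\exp(\ell^{O(1)})$.*

*Proof.* Let $a$ be a median of $\rho$ on $A$, and put $w=\lfloor F/\ell^{43}\rfloor$. The *band* at $j$ is $\{v\in A:|\rho(v)-j|\le\tau+2\}$. By averaging, there are integers $j_1\in[a-w,a]$ and $j_2\in[a,a+w]$ whose bands have weight $O(\tau/w)$.

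Let $Y$ be the union of these bands. Partition $A$ according to whether $\rho<j_1$, $j_1\le\rho\le j_2$, or $\rho>j_2$. The size and width bounds follow, and $\lambda(Y)=O(\ell^{45})$.

Every loose piece contains a connected subset of $Y$ with $d$-diameter greater than $\tau$. Lemmas 2 and 3, with (1), give $E_\nu N=O(\lambda(Y)+1)$. Apply Lemma 5 with no zones. To compute the list, enumerate the distinct choices of bands, singleton ports and equivalence relations. □

#### 3.4.2 A Separator Theorem for Percolation

**Theorem 2.** *Let $G$ be planar, and let $I$ be a subgame with $A\ne\emptyset$, finite $F$, and at most $\ell^{51}$ ports. In randomized time $\exp(\ell^{O(1)})$ we can list buffered partitions, each accompanied by $O(\ell^{38})$ zones of price at most $3\ell\operatorname{width}(A)+1$. With probability at least $1/2$, one of them satisfies:*

1. *$|V_i\cup Y|\le\frac34|A|+\ell^{31}$ for every $i$.*
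2. *Both $\lambda(Y)$ and $E_\nu N$ are $O(F/\ell^8+\ell^{85})$.*
3. *Every loose piece meets a zone.*

We describe the construction as if $\mu$ were known, and enumerate its choices at the end. Put
$$\sigma=\ell^2(\tau+2),\qquad M=\ell^{12},\qquad B=\ell^{16}.$$

**Cells and pockets.** Take a shortest-path tree for $d$, rooted at $r$. Choose $O(\ell^{38})$ root paths whose deletion from $G[A]$ leaves components of weight at most $\ell^{-38}$. Call these components *cells*.

Truncate each path to the interval of $\rho$-values spanned by $A$. This preserves the cells and bounds the length of each path by $\operatorname{width}(A)$. We use the zones of these truncated paths.

A *pocket* is a component of the subgraph induced by the vertices of $A$ at distance greater than $2\tau$ from all these paths. Each pocket lies in one cell.

**Loops.** Embed $G[A]$ as an induced subgraph of a simple triangulation $T$ of the sphere, with at least four and at most $O(|A|)$ vertices. For example, triangulate with extra edges, subdivide those edges, and insert a vertex in each face. The added vertices have weight zero and are always dead. For the rest of this section, configurations are restricted to $A$.

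Form a plane graph $T^*$ whose *nodes* are the vertices and triangles of $T$. Join each triangle to its three corners and to its three neighboring triangles. Then $T^*$ is also a triangulation. Each of its faces consists of one vertex and two triangles of $T$.

An edge of $T$ is *mixed* if exactly one of its ends is live. Every triangle has zero or two mixed edges. The edges of $T^*$ crossing mixed edges therefore form disjoint cycles, called *loops*. The live ends of the edges crossed by one loop lie in one cluster.

Call two triangles *likely* if they share a loop with probability at least $\eta$. A configuration is *typical* if:

- triangles on a common loop are likely;
- every likely pair is joined in at most $\tau$ moves, each along one edge of $T^*$ or within one loop;
- every cluster has $d$-diameter at most $\tau$.

**Lemma 7.** *A configuration is typical with probability at least $0.98$.*

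*Proof.* The first condition follows from a union bound, and the third from Lemma 3.

For the second, fix likely triangles $x,y$. Let $E_K$ be the event that $y$ reaches a triangle with a corner in $K$ by crossing zero or more mixed edges, all with both ends outside $K$. These events satisfy the assumptions of Section 3.2. Start with the corners of $x$ as $K$, so that $P(E_K)\ge\eta$.

In a round, examine the corners of all triangles touching $K$, and follow all loops through these triangles, examining their corners. This determines $E_K$. Each new vertex is within three moves of $K$, so $y$ is within $3(J+1)+1$ moves of $x$. Conclude as in Lemma 3. □

**Heights.** The *star* of a pocket consists of its vertices and their incident triangles. Stars are disjoint connected sets in $T^*$. Fix a spanning tree of each.

Sample independent configurations $\omega_1,\omega_2$, and suppose that both are typical. Fix a node $o$. The *height* $\phi(x)$ is the least number of moves from $o$ to $x$, where a move is along an edge of $T^*$, within a loop of $\omega_1$, or within a star.

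Heights vary by at most 1 on an edge or a star. They vary by at most $\tau$ on a loop of any typical configuration. Every nonempty set $\{\phi\le j\}$ is connected. We can therefore fix, independently of $\omega_2$, a spanning tree $\mathcal D$ of $T^*$ along which height never increases toward $o$.

A *block of level $j$* is a component of $\{\phi\ge j\}$. For $j\ge1$, its complement is nonempty and connected.

Let $H\supset H'$ be blocks of levels $j\ge1$ and $j+\sigma$. A *ring* for this pair is a cycle of $T$ that separates $H'$ from the complement of $H$, and whose vertices lie in $H$ at heights below $j+\sigma$.

**Lemma 8.** *Under $P$, either an entirely dead ring exists with probability at least $1/2$, or an entirely live ring exists with probability at least $1-1/n$.*

*Proof.* For $0\le i\le\ell^2$, let $H^i$ be the block containing $H'$ at level $j_i=j+i(\tau+2)$. Fix $i<\ell^2$ and a typical configuration. Let $\Sigma$ consist of the triangles that lie outside $H^i$ or are adjacent to a node outside it, together with all triangles on loops through them. Members of $\Sigma\cap H^i$ have height at most $j_i+\tau$.

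No edge of $T$ on the boundary of $\Sigma$ is mixed. The ends and both incident triangles of such an edge lie in $H^i$, at heights below $j_{i+1}$. The boundary is an edge-disjoint union of cycles, and it separates the complement of $H^i$ from $H^{i+1}$. Both sets are connected, so by parity one of these cycles separates them. That cycle is entirely live or entirely dead.

Thus each of the $\ell^2$ disjoint sets $H^i\cap\{\phi<j_{i+1}\}$ contains a live or dead ring with probability at least $0.98$. If the first alternative fails, they independently contain live rings with probability at least $0.48$ each. □

**Regions.** Let $a$ be the largest level at which a block $H_a$ contains more than half of $A$. For $j<a$, let $H_j$ be the level-$j$ block containing $H_a$. Let $O$ be the complement of $H_{a-M}$.

We construct another spanning tree $\mathcal T$ of $T^*$. Start with the subtree $\mathcal D[O]$, or with $o$ if $O$ is empty. Repeat the following steps $h=(2M+1)\tau$ times:

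1. Attach all nodes adjacent to the current tree.
2. Attach all remaining nodes of the $\omega_2$-loops meeting the tree, along those loops.
3. Attach all remaining nodes of the stars meeting the tree, along their fixed spanning trees.

By typicality, this reaches all nodes of $H_{a-M}$ with height at most $a+M$. Attach each remaining node to its parent in $\mathcal D$.

Each root path of $\mathcal T$ then consists of $O(h)$ *segments*. A segment is a single edge, a path in an $\omega_2$-loop, a path in a star's tree, or a path in $\mathcal D$. Segments of the last kind lie either in $O$, or in $H_{a-M}$ at heights above $a+M$. Call the latter *outer*.

The edges outside $\mathcal T$ are dual to a spanning tree on the faces of $T^*$, of maximum degree three. Put each vertex's weight on one incident face. By deleting centroids repeatedly, partition this dual tree into $O(B)$ subtrees, each a single face or of weight at most $1/B$. Call them *regions*. A *wall* is an edge of $T^*$ between different regions, and such regions are *neighbors*.

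We may assume that each region has at most 38 neighbors. If a region has more, assign each neighbor to one adjacent face of it. Some edge of its subtree has at least 12 assigned neighbors on each side, and we split there. Further splits never decrease the degree of an existing region. The region graph is planar and has average degree below 6, so fewer than half of the regions can have been created by splitting. The process ends with $O(B)$ regions.

The boundary of a union of regions is a symmetric difference of fundamental cycles of $\mathcal T$, drawn from a fixed collection of $O(B)$ cycles. Subdivide the union of these cycles at its branch points and at the ends of its non-tree edges. We obtain a list of
$$s=O(Bh)=O(\ell^{30})$$
segments, such that the boundary of every union of regions is a union of listed segments.

For each listed segment that is not of the loop kind, collect its nodes that are vertices of $T$, and the corners of its other nodes. Let $Z$ be the resulting vertex set. Write $Z=Z_0\cup Z_1\cup Z_2$ for the contributions of single edges, paths in $\mathcal D$, and paths in stars, respectively. Then $|Z_0|=O(s)$.

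All faces around a vertex outside $Z$ belong to one region, to which we assign the vertex. The vertices assigned to one region have weight at most $1/B$. Adjacent vertices outside $Z$ have equal or neighboring regions.

Apply the separator theorem to the region graph. It gives a nonempty set $\mathcal S$ of $O(\sqrt B)$ regions separating two sides $\mathcal S_1,\mathcal S_2$, each assigned at most $\frac23|A|$ vertices of $A$. *Layer $i$* consists of the regions at distance $i$ from $\mathcal S$. Let $U_0$ be the set of vertices assigned to layer 0, and $U_1$ the set assigned to layers 5 and beyond.

The next lemma transfers separation from the sample $\omega_2$ to a fresh configuration.

**Lemma 9.** *Except with probability $0.01$ over $\omega_2$, the resulting sets satisfy*
$$P(\text{no live path in }T-Z\text{ joins }U_0\text{ to }U_1)\ge e^{-O(s\ell)}.$$

*Proof.* Fix $\mathcal D$ and the trees of the stars. A *diagram* specifies:

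- at most $s$ segments, where a loop segment comes with prescribed states that make all edges it crosses mixed;
- two sets of faces of $T^*$, each bounded by a union of some of these segments.

A diagram *occurs* if its prescribed states hold. In a given configuration, a loop segment is determined by its first directed edge and its length. Other segments are determined by their kind and ends. Hence at most $\Delta=e^{O(s\ell)}$ diagrams occur in any configuration, and the occurrence probabilities of all diagrams sum to at most $\Delta$.

A diagram determines a set $Z$ as above. It also determines two sets of vertices outside $Z$, namely those surrounded by each of its two sets of faces. Let $Z'$ be the set of vertices with prescribed states. Let $C$ be the event that every path in $T-Z$ between the two vertex sets contains a dead vertex outside $Z'$.

The event $C$ is independent of the occurrence of the diagram. A union bound shows that, except with probability $0.01$, every diagram that occurs together with its event $C$ has $P(C)\ge1/(100\Delta)$.

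Now take the diagram whose two sets of faces are layer 0 and the layers from 5 onward. Include all listed segments not of the loop kind, but only those loop segments that bound these two sets. This diagram occurs in $\omega_2$. Its set $Z'\setminus Z$ lies in layers 0, 1, 4 and 5.

Every $U_0$–$U_1$ path in $T-Z$ has an edge from layer 2 to layer 3. The wall crossing this edge belongs to a loop segment, since both ends avoid $Z$. One end is therefore dead in $\omega_2$, and it lies outside $Z'$. Thus $C$ holds in $\omega_2$, and the bound on $P(C)$ proves the lemma. □

*Proof of Theorem 2.* Assume that both samples are typical and that the conclusion of Lemma 9 holds. This has probability greater than $1/2$.

*Marked blocks.* Mark $H_a$, the level-$(a+M)$ blocks containing listed outer segments, and all blocks containing any of these. Each level has $O(s)$ marked blocks. The *$j$-label* of a vertex is the marked level-$j$ block containing it, or "none". Let $Y_j$ consist of the vertices that lie in a marked block of level $j-\sigma$ but in no marked block of level $j+\sigma$.

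A *crossing* of nested blocks $H\supset H'$ is a path of $T$ from outside $H$ to $H'$. We need the following observation.

> $(*)$ If a path joins vertices $u$ and $v\notin Y_j$ with different $j$-labels, then it contains a crossing with interior in $Y_j$, for marked blocks of levels $(j-\sigma,j)$ or $(j,j+\sigma)$.

If $v$ is in a marked level-$(j+\sigma)$ block, let $H$ be its $j$-label. Follow the path from its last vertex outside $H$ until it first enters a marked level-$(j+\sigma)$ block. Otherwise, $v$ lies outside all marked level-$(j-\sigma)$ blocks, while $u$ lies in a marked level-$j$ block. The same argument applies to the reversed path with levels $(j-\sigma,j)$.

*The partition.* Sets $Y_j$ whose indices differ by at least $2\sigma$ are disjoint. We can therefore choose
$$j_1\in(a-M+\sigma,\,a],\qquad j_2\in(a,\,a+M-\sigma]$$
so that $Y_{j_1}$ and $Y_{j_2}$ have weight $O(\sigma/M)$.

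Call a vertex of $A$ *central* if it lies in $H_{j_1}$ and its $j_2$-label is "none". A vertex of $Z_1$ is in or adjacent to $O$, or lies in a marked level-$(a+M)$ block. So, for $j=j_1$ or $j=j_2$, it lies outside $Y_j$ and its $j$-label differs from that of the central vertices.

Define the parts as follows.

- $V_1$ consists of the central vertices assigned to $\mathcal S\cup\mathcal S_1$.
- $V_2$ consists of the central vertices assigned to $\mathcal S_2$.
- $V_3$ consists of the central vertices in $Z$.
- $V_4=A\setminus H_{j_1}$.
- The remaining vertices lie in marked level-$j_2$ blocks, each holding at most half of $A$. Group these blocks into $V_5,V_6,V_7$, each holding at most half of $A$.

Call a cell *exceptional* if it contains a vertex of $Z_0$, a pocket whose star's tree supplies a listed segment, or a pocket with an edge crossed by a listed loop segment.

There are $O(s)$ exceptional cells. Indeed, if a loop crosses an edge of a pocket, its live side meets that pocket and has $d$-diameter at most $\tau$. It therefore stays in one cell. Note also that $Z_2\cap A$ lies in exceptional cells, at distance at least $2\tau$ from the paths defining the cells.

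Let $Y$ consist of the vertices of $A$ that belong to $Y_{j_1}\cup Y_{j_2}\cup Z_0$, lie in exceptional cells, or are assigned to layers 0 through 5. Then $V_3\subseteq Y$. By $(*)$ and the choice of $\mathcal S$, every edge between different parts has an end in $Y$.

Since the region graph has bounded degree,
$$\mu(Y\setminus Z_0)=O\big(\sigma/M+s/\ell^{38}+1/\sqrt B\big)=O(\ell^{-8}).$$
This proves part 1. Together with (2), it gives the bound on $\lambda(Y)$.

*Counting loose pieces.* Declare the following connected subsets of $Y$ bad:

- (a) interiors of crossings of the marked pairs in $(*)$, for $j\in\{j_1,j_2\}$;
- (b) sets of $d$-diameter greater than $\tau$;
- (c) paths from $U_0$ to $U_1$ avoiding $Z$.

We claim that every loose piece contains a bad set or a vertex of $Z_0$. For a loose piece with index $i$, there is a live path from some $u\in V_i$ to some $v\notin V_i\cup Y$, lying in the piece except for $v$. If the labels of $u$ and $v$ differ at $j_1$ or $j_2$, then $(*)$ gives a set of type (a).

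Otherwise both ends are central, and there are four cases.

- If the path meets $Z_0$, it does so inside the piece.
- If it meets $Z_1$, apply $(*)$ to the corresponding initial subpath.
- If it meets $Z_2$, it must then leave an exceptional cell. Its portion in that cell gives a set of type (b).
- If it avoids $Z$, it joins $V_1$ to $V_2$. It passes through layer 0 and ends beyond layer 5, so it contains a set of type (c).

It remains to count the clusters of $\omega\cap Y$ containing bad sets, since each lies in at most seven pieces. There are $O(s)$ marked pairs in (a).

Consider a pair that has a live ring with $P$-probability at least $1-1/n$. This event is increasing, so the same bound holds under $\nu$. A live ring lies in $Y$ and meets the interior of every crossing of the pair. The pair thus contributes at most two clusters in expectation.

By Lemma 8, every other pair has, with $P$-probability at least $1/2$, no crossing with a live interior. Combine these pairs with types (b) and (c). By Lemmas 3 and 9 and Harris's inequality, none of their bad sets is live with probability at least $e^{-O(s\ell)}$. Lemma 2 and (1) now give
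$$E_\nu N=O(\lambda(Y)+s\ell),$$
which proves part 2.

*Locating loose pieces.* Every pocket lies in one part or in $Y$. If its $j$-label is not constant for $j=j_1$ or $j=j_2$, its star has heights in $\{j-1,j\}$, so the pocket lies in $Y_j$. If both labels are constant and it is not central, it lies in one part. If it is central and its cell is not exceptional, it avoids $Z$ and no wall crosses its edges, so it is assigned to one region.

If a piece meets no zone, then it and all its neighbors in $A$ lie in one pocket. This pocket is contained in $V_i\cup Y$, where $i$ is the index of the piece. So the piece is not loose, proving part 3.

*Enumeration.* The construction uses $\mu$ only to choose $O(\ell^{38})$ root paths, the $O(B)$ dual edges defining the regions, and $j_1,j_2$. We enumerate all these choices. □

### 3.5 The Algorithm

*Proof of Theorem 1.* Put $L=\ell^{95}$. Every subgame below has at most $\ell^{51}$ ports.

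*Direct estimation.* For a subgame with $t$ ports, $m_I(\omega)$ is computable in time $(nt)^{O(t)}$. An optimal link set forms a forest on clusters and ports, so at most $2t$ links belong to clusters with two or more links. Enumerate these links, and give one link to each remaining cluster meeting $X$, if possible.

Average $e^{-\kappa m_I(\omega)}$ over $\lceil e^{5L}\rceil$ samples, subtract $e^{-2L}$, and take the negative logarithm. Use $\infty$ if the difference is not positive. By Hoeffding's inequality, except with probability $2\exp(-2e^L)$, the result is at least $F^\circ(I)$, and is at most $F(I)+4e^{-L}$ whenever $F(I)\le L$.

*One recursive step.* Suppose that $L<F(I)<\infty$. Considering the configuration in which all of $A$ is live gives $F(I)\le\ell|A|+\kappa(|A|+\ell^{51})$. Hence $|A|\ge\ell^{90}$.

Apply Lemma 6, and then apply Theorem 2 and Lemma 5 to the middle subgame. The zones have total price $O(\ell^{39}F(I)/\ell^{43})$. We obtain at most nine subgames, each with at most $0.8|A|$ vertices, and
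$$\text{total price}+\sum_iF(I_i)\le(1+O(\ell^{-3}))F(I).\tag{3}$$

All candidates for this step, including their ports and equivalence relations, can be listed in time $\exp(\ell^{O(1)})$. Repeating the procedure of Theorem 2 independently $\ell^2$ times ensures that a suitable candidate appears, except with probability $2^{-\ell^2}$.

*The recursion.* For each subgame, return the minimum of its direct estimate and, over all candidates, the total price plus the recursively computed values. At depth $5\ell$, use only the direct estimate.

Each step adds at most $2\ell^{49}$ ports, so the bound on ports holds. The total time is $\exp(\ell^{O(1)})$.

With probability at least $0.9$, three things hold: $\omega_0$ satisfies Lemma 3, all direct estimates are accurate, and suitable candidates appear throughout the recursion tree obtained by always following a suitable candidate. That tree has at most $9^{5\ell}$ leaves.

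By Lemma 4, the returned value $\hat F$ is then at least $F=\kappa+\ln(1/R)$. Since $0.8^{5\ell}n<1$, every branch of the suitable tree reaches a subgame of value at most $L$. By (3),
$$\hat F\le(1+O(\ell^{-2}))F+4\cdot9^{5\ell}e^{-L}.$$
If $F\le L$, the direct estimate gives $\hat F\le F+4e^{-L}$. Otherwise $F\le2\ln(1/R)$, and $\hat F-F\le\epsilon\ln(1/R)$. In both cases, $\hat R=e^{\kappa-\hat F}$ has the required accuracy. □

### 3.6 Consequences for Power Indices

**Corollary 1.** *In a planar CG, let $\beta$ be the Banzhaf index of a veto agent, or, provided that at most half of the coalitions win, the largest Banzhaf index. In time $\exp((\epsilon^{-1}\log n)^{O(1)})$ we can compute, with probability at least $2/3$, a number between $(1-\epsilon)\beta^{1+\epsilon}$ and $\beta$.*

*Proof.* Give each agent survival probability $1/2$, and apply Theorem 1 with accuracy $\epsilon/4$. A veto agent has index $2R$, so return $2\hat R$.

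Every index is at most $2R$, and the Poincaré inequality on the cube gives $\sum_i\beta_i\ge4R(1-R)$. If $R\le1/2$, the largest index therefore lies in $[2R/n,2R]$. The lower estimate $2\hat R/n$ is accurate enough when $\beta\le n^{-4/\epsilon}$. For larger $\beta$, sampling $n^{O(1/\epsilon)}$ coalitions gives a lower estimate within a factor $1-\epsilon$. Return the larger of the two estimates. □

## 4. Related Work

Section 4.1 compares Theorem 1 with other results on reliability. Section 4.2 discusses the origins of the methods.

### 4.1 Connectivity Games and Network Reliability

The model and its reliability interpretation are due to Bachrach et al. (2013). Exact reliability is #P-hard (Valiant, 1979), even with two terminals in planar graphs (Provan, 1986). Sampling approximates power indices additively (Bachrach et al., 2010), which does not determine the exponent of a very small index.

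Relative approximation schemes are known for all-terminal reliability under edge failures (Guo & Jerrum, 2019), two-terminal reliability (Feng, Fu & Guo, 2026), and the probability of a linkage between two terminal sets (Chen & Liu, 2026). Proposition 1 shows that such a guarantee cannot extend to arbitrary primary sets in planar networks unless NP = RP. To our knowledge, no approximation scheme for the exponent was previously known in this setting.

The schemes of Karger (1999) and Zheng (2026) approximate the complementary probability of disconnection, for all-terminal graphs and hypergraphs. Theorem 1 gives no relative guarantee for $1-R$.

### 4.2 Planar Approximation and Percolation

The closest result in form is by Goldberg, Jerrum and McQuillan (2015). They approximate the logarithm of the partition function of planar two-spin systems, in a range where approximating the function itself is hard. Their interactions are local, whereas connectivity can depend on arbitrarily long routes.

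The cheapest winning coalition is a vertex-weighted Steiner tree. Planar approximation schemes cover edge weights (Borradaile, Klein & Mathieu, 2009; see also Le, 2026) and certain vertex weights (Byrka et al., 2020). Our recursion follows the approach of buying separator paths and guessing portals, as in Arora et al. (1998) and Cohen-Addad (2022). The averaging over bands is due to Baker (1994).

Exploring interfaces and using the independence of unexamined vertices is standard in percolation. Gladkov (2024) derives connection inequalities from such explorations. Schramm and Smirnov (2011) prove a decoupling theorem across curves for critical planar percolation, under crossing estimates that need not hold in our networks. The counting argument in Lemma 9 follows the idea of sample compression (Littlestone & Warmuth, 1986).

## 5. Conclusions

We gave an approximation scheme for the exponent of the winning probability in planar connectivity games. It runs in quasi-polynomial time when survival probabilities are at least inverse polynomial. The proof shows that this exponent is nearly additive across suitably chosen buffers, even when the surviving paths are long and numerous.

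The powers in the running time are very large, and it remains open whether polynomial time suffices. It would also be interesting to remove the dependence on $p_{\min}$, and to replace the planar interfaces by a structure that exists in all graphs excluding a fixed minor.
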